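# A Short Proof of the Accuracy–Stability Principle for Encoding GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2021) showed that an encoding GAN cannot have both a small Wasserstein error and small gradients when its latent and data dimensions differ. We prove this trade-off by measuring one set, a thickened graph of the network, in two ways. The proof needs no covering theorem, duality or quantization bound. It gives the original constant and improves the generator exponent from $n/(n-d)$ to $d/(n-d)$. We also identify the geometric hypotheses on which the original uniform constants rely, and show that without them the trade-off still holds with a constant depending on both distributions.

## 1. Introduction

An encoding GAN pairs a generator, which maps a $d$-dimensional latent space toward $n$-dimensional data, with an encoder going the other way. The main quantitative result of Feng et al. (2021), their Theorem 3, says that whichever network raises the dimension must pay for accuracy with large gradients. Two facts are responsible:

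- a ball of radius $r$ in a $k$-dimensional input space has volume of order $r^k$;
- outside a small exceptional set, an $\ell$-dimensional target gives a ball of radius $r$ mass $O(r^\ell)$.

If we thicken the graph of the network by $r$, the first fact bounds its slices in one direction from below, and the second bounds its slices in the other direction from above. Fubini's theorem then shows that little target mass lies near the range of the network. We compare this with earlier arguments.

**The original proof** Feng et al. (2021) begin with Kantorovich duality and select a neighborhood of the range by an intermediate value argument. They bound its volume using a covering theorem of Rogers (1957), and bound the density from below on a compact set using Littlewood's principles. Pinsker's inequality then handles the Jensen–Shannon divergence. We use none of these tools. Moreover, exchanging the two spaces in their argument gives the encoder exponent $d/(d-n)$, whereas their theorem states the stronger exponent $n/(d-n)$. We obtain the stated one.

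**Covering and quantization** The shortest other route we know uses the Wasserstein lower bound for finitely supported measures (Dudley, 1969; Kloeckner, 2012; Weed & Bach, 2019). One builds a net of the input space, bounds its size, moves the generated distribution onto its image, applies that lower bound, and balances the two errors. We borrow the first and last steps of the classical lower bound, namely a small-ball estimate and the observation that distant mass must travel. A single integral replaces the discretization, the counting and the union bound. This integral is a continuous relative of the usual volume bound on packing numbers, and we claim no novelty for the rate itself.

**Other related bounds** Bailey & Telgarsky (2018) bound the error of a dimension-raising network in terms of its number of affine pieces. Our examples use their tent-map construction. Kobayashi et al. (2024) give an asymptotic lower bound under a Sobolev budget. Salmona et al. (2022) and Tam et al. (2026) derive large gradients from multimodality or heavy tails of the target. The observation that low-dimensional supports saturate the Jensen–Shannon divergence is due to Arjovsky & Bottou (2017).

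## 2. Preliminaries

Let $\mathcal Z$ and $\mathcal X$ be the latent and data manifolds, with positive dimensions $d\ne n$ and distributions $\mathbb P_{\mathcal Z}$ and $\mathbb P_{\mathcal X}$. Let $G_\phi$ be the generator and $E_\theta$ the encoder. Table 1 lets us treat both networks at once.

*Table 1. Notation for the network that raises the dimension.*

| | Symbol | If $d<n$ | If $d>n$ |
|---|---|---|---|
| Network | $F$ | $G_\phi$ | $E_\theta$ |
| Input space and dimension | $\mathcal A,\ k$ | $\mathcal Z,\ d$ | $\mathcal X,\ n$ |
| Target space and dimension | $\mathcal B,\ \ell$ | $\mathcal X,\ n$ | $\mathcal Z,\ d$ |

We write $m_k$ for $k$-dimensional volume, $B_k(z,r)$ for an open ball in $\mathbb R^k$, and $\omega_k$ for the volume of the unit ball. The image of $\mathbb P_{\mathcal A}$ under $F$ is $\mathbb P_{F(\mathcal A)}$. The two divergences are
$$
W_1(\mathbb Q,\mathbb P)=\inf_\pi\int\|y-x\|\,d\pi(y,x),\qquad
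D_{JS}(\mathbb Q,\mathbb P)=\tfrac12D_{KL}(\mathbb Q\|\mathbb M)+\tfrac12D_{KL}(\mathbb P\|\mathbb M),
$$
where $\pi$ ranges over couplings of $\mathbb Q$ and $\mathbb P$, and $\mathbb M=(\mathbb P+\mathbb Q)/2$.

**Definition 1 (Patch and Manifold).** A *$k$-dimensional patch* is the image of an open ball of $\mathbb R^k$ under a bi-Lipschitz $C^1$ map $\varphi$ into a Euclidean space. By rescaling the ball, we always take $\varphi$ to be 1-Lipschitz. A *$k$-dimensional manifold* is the union of countably many such patches and an $m_k$-null set.

This includes every embedded $C^1$ manifold, and every set that is almost everywhere diffeomorphic to an open subset of $\mathbb R^k$.

**Assumption 1.** We work in the following setting:

- $\mathcal Z$ and $\mathcal X$ are bounded manifolds of finite volume;
- each distribution has a density with respect to volume on its manifold, which we regard as part of the description of the distribution;
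- $F$ is locally Lipschitz, as the usual continuous, piecewise $C^1$ networks are, and $L=\sup_{\mathcal A}\|\nabla F\|$ is finite.

**Remark 1.** The densities need not be bounded above or below. The supremum $L$ is that of the operator norm of the derivative along $\mathcal A$, over the points where it exists. Using the ambient derivative or the Frobenius norm only increases it. Since a ball is convex, $F\circ\varphi$ is $L$-Lipschitz for each patch $\varphi$ of $\mathcal A$.

## 3. Proof to Theorems

Theorem 1 contains the whole argument. Theorem 2 rewrites it in the form given by Feng et al. (2021).

### 3.1. Proof to Theorem 1

**Theorem 1.** *Let $\mathbb P$ be a distribution with a density on an $\ell$-dimensional manifold in $\mathbb R^N$, and let $0<p\le1$. There is $c=c(\mathbb P,p)>0$ with the following property. Let $1\le k<\ell$ and $R\ge1$, let $\mathcal U\subset\mathbb R^k$ be nonempty with diameter at most $R$, and let $f:\mathcal U\to\mathbb R^N$ be 1-Lipschitz. Then $\mathbb P(\overline{f(\mathcal U)})=0$, and every distribution $\mathbb Q$ with $\mathbb Q(\overline{f(\mathcal U)})\ge p$ satisfies*
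$$
W_1(\mathbb Q,\mathbb P)\ge c\,R^{-\frac{k}{\ell-k}}.\tag{1}
$$

*Proof.* We truncate the target, measure the thickened graph, and read off the transport cost.

#### 3.1.1. Truncation of the target

Let $\nu$ be the restriction of $\mathbb P$ to those points of the first $j$ patches where the density is at most $j$. Fix $j$ so large that the discarded mass is at most $p/3$. The charts are bi-Lipschitz, so a set of diameter $t$ meets these $j$ patches in volume at most a constant times $t^\ell$. Hence there is $M=M(\mathbb P,p)\ge1$ with
$$
\nu(\mathcal S)\le M\operatorname{diam}(\mathcal S)^\ell\quad\text{for every Borel set }\mathcal S\subset\mathbb R^N.\tag{2}
$$

#### 3.1.2. Volume of the thickened graph

For $0<r\le1$, consider the open sets
$$
\mathcal N_r=\bigcup_{z\in\mathcal U}B_N(f(z),r),\qquad
\mathcal T=\bigcup_{z\in\mathcal U}B_k(z,r)\times B_N(f(z),r).
$$

Fix $x\in\mathcal N_r$. The slice $\{u:(u,x)\in\mathcal T\}$ contains a ball of radius $r$.

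Now fix $u\in\mathbb R^k$. Any two points $z,z'\in\mathcal U$ within $r$ of $u$ satisfy $\|f(z)-f(z')\|<2r$, so the slice $\{x:(u,x)\in\mathcal T\}$ has diameter at most $4r$. It is empty unless $u$ lies within $2R$ of a fixed point of $\mathcal U$.

Fubini's theorem and Eq. (2) therefore give
$$
\omega_kr^k\,\nu(\mathcal N_r)\ \le\ (m_k\otimes\nu)(\mathcal T)\ \le\ \omega_k(2R)^k\,M(4r)^\ell .
$$
Restoring the discarded mass, we obtain
$$
\mathbb P(\mathcal N_r)\le \frac p3+8^\ell M R^kr^{\ell-k}.\tag{3}
$$

#### 3.1.3. Transport cost

Put $\eta=p/(3\cdot8^\ell M)$ and $r=\eta R^{-k/(\ell-k)}\le1$. Then $R^kr^{\ell-k}=\eta^{\ell-k}\le\eta$, so $\mathbb P(\mathcal N_r)\le2p/3$. Every coupling of $\mathbb Q$ and $\mathbb P$ thus gives mass at least $p/3$ to pairs $(y,x)$ with $y\in\overline{f(\mathcal U)}$ and $x\notin\mathcal N_r$. Such pairs are at distance at least $r$. This proves Eq. (1) with $c=p\eta/3$.

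Finally, letting $r\to0$ in Eq. (3) gives $\mathbb P(\overline{f(\mathcal U)})\le p/3$. Eq. (3) does not involve $\mathbb Q$ and is available for every $p\in(0,1]$, so this mass is zero. □

### 3.2. Proof to Theorem 2

The constant of Feng et al. (2021) is
$$
\Gamma(\mathcal A,\mathcal B,k,\ell,a,b)=
\left(\frac{\operatorname{diam}(\mathcal A)^{\ell-k}\,m_\ell(\mathcal B)}
{3a\big(2^\ell m_\ell(\mathcal B)+\omega_\ell\operatorname{diam}(\mathcal A)^\ell\big)}\right)^{\frac1{\ell-k}}
\frac{b\,m_\ell(\mathcal B)}3 .
$$

**Theorem 2 (Accuracy–Stability Trade-off).** *Under Assumption 1, there is $C>0$, independent of the network, such that*
$$
W_1(\mathbb P_{F(\mathcal A)},\mathbb P_{\mathcal B})\,(L+1)^{\frac{k}{\ell-k}}\ \ge\ \Gamma(\mathcal A,\mathcal B,k,\ell,1,C).\tag{4}
$$
*The constant can be chosen as follows.*

*(a) If $\mathcal A\subset\mathbb R^k$ and $L$ is a Lipschitz bound for $F$ on $\mathcal A$, then $C$ depends only on $\mathbb P_{\mathcal B}$.*

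*(b) For arbitrary $\mathcal A$, it depends only on $\mathbb P_{\mathcal A}$ and $\mathbb P_{\mathcal B}$.*

*In both cases,*
$$
D_{JS}(\mathbb P_{F(\mathcal A)},\mathbb P_{\mathcal B})=\log2.\tag{5}
$$

*Proof.* Write $K=L+1$, $D=\operatorname{diam}(\mathcal A)$, $V=m_\ell(\mathcal B)$ and $\alpha=k/(\ell-k)$.

#### 3.2.1. Wasserstein distance

In case (a), apply Theorem 1 with $\mathcal U=K\mathcal A$, $f(u)=F(u/K)$, $R=K(1+D)$ and $p=1$. This gives
$$
W_1(\mathbb P_{F(\mathcal A)},\mathbb P_{\mathcal B})\,K^\alpha\ge c\,(1+D)^{-\alpha},\tag{6}
$$
where $c$ depends only on $\mathbb P_{\mathcal B}$.

In case (b), fix a patch $\varphi(\mathcal U_0)$ of $\mathcal A$ with $\mathbb P_{\mathcal A}$-mass $p>0$, and let $D_0=\operatorname{diam}(\mathcal U_0)$. By Remark 1, Theorem 1 applies with $\mathcal U=K\mathcal U_0$, $f(u)=F(\varphi(u/K))$ and $R=K(1+D_0)$. It gives Eq. (6) with $c=c(\mathbb P_{\mathcal B},p)(1+D_0)^{-\alpha}$.

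To compare with $\Gamma$, put $h=\max\{1,2^\ell V/\omega_\ell\}$. Then
$$
VD^{\ell-k}(1+D)^k\le2^\ell V(1+D^\ell)\le h\,(2^\ell V+\omega_\ell D^\ell).
$$
Hence $\Gamma(\mathcal A,\mathcal B,k,\ell,1,C)\le CVh\,(1+D)^{-\alpha}$. With $C=c/(Vh)$, Eq. (6) implies Eq. (4).

#### 3.2.2. Jensen–Shannon divergence

After the same rescaling, Theorem 1 shows that the image under $F$ of each patch of $\mathcal A$ has $\mathbb P_{\mathcal B}$-null closure. Countably many of these closures carry all of $\mathbb P_{F(\mathcal A)}$, so the two distributions are mutually singular. Each therefore has density $2$ with respect to their average, almost surely under itself. This gives Eq. (5). □

**Remark 2 (The four original inequalities).** Theorem 3 of Feng et al. (2021) consists of Eqs. (S32)–(S35) of their supplement. Take their dimensional constants to be $C_d=C_n=1$, and their $C_{\mathcal X}$ or $C_{\mathcal Z}$ to be $C$. For $d<n$, Eq. (4) implies their Eq. (S32),
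$$
W_1(\mathbb P_{G_\phi(\mathcal Z)},\mathbb P_{\mathcal X})\Big(\sup_{\mathcal Z}\|\nabla G_\phi\|+1\Big)^{\frac n{n-d}}\ge\Gamma(\mathcal Z,\mathcal X,d,n,C_d,C_{\mathcal X}),
$$
because raising the exponent from $d/(n-d)$ to $n/(n-d)$ cannot decrease the left side. For $d>n$, Eq. (4) is exactly their Eq. (S34),
$$
W_1(\mathbb P_{E_\theta(\mathcal X)},\mathbb P_{\mathcal Z})\Big(\sup_{\mathcal X}\|\nabla E_\theta\|+1\Big)^{\frac n{d-n}}\ge\Gamma(\mathcal X,\mathcal Z,n,d,C_n,C_{\mathcal Z}).
$$
Their Eqs. (S33) and (S35) bound $D_{JS}$ from below on the condition that $D_{JS}<\log2$. Eq. (5) gives the exact value and shows that this condition never occurs, so both implications hold vacuously. The same is true if $D_{JS}$ is defined without the factors $\frac12$.

**Remark 3 (Scope).** Case (a) covers the setting of the original proof. That proof works in Euclidean domains, interprets all quantities on manifolds through charts, and uses the gradient supremum as a Lipschitz bound in its Eq. (S43). Such a bound is automatic when the supremum is taken over a convex open set containing $\mathcal A$. The printed theorem does not state these conditions. Read without them, its claim about the dependence of the constants is false, as we show next. Case (b) supplies the inequalities under that reading, with the dependence corrected.

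### 3.3. Proof to Proposition 1

**Proposition 1.** *Let $d=1$ and let $\mathbb P_{\mathcal X}$ be uniform on $[0,1]^2$. The exponent in Eq. (4) cannot be lowered. If either hypothesis of case (a) is removed, no constants depending only on $d$ and $\mathbb P_{\mathcal X}$ make the inequality true, whatever the exponent.*

*Proof.* Divide the square into $j^2$ equal square cells. A distribution giving each cell mass $j^{-2}$ is within $\sqrt2/j$ of $\mathbb P_{\mathcal X}$ in $W_1$, since mass can be transported inside the cells. Each generator below produces such a distribution.

*The exponent.* Let $\mathbb P_{\mathcal Z}$ be uniform on $(0,1)$, and use the tent map $f_j(t)=(t,\operatorname{dist}(jt,2\mathbb Z))$. Here $L=\sqrt{1+j^2}$, so $W_1\cdot(L+1)^\beta\to0$ for every $\beta<1$.

*A curved input space.* Let $\mathcal Z=f_j((0,1))$, with normalized arc length, and let the generator be the identity. Then $L=1$ is a Lipschitz bound.

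*A gradient bound that is not a Lipschitz bound.* Let $\mathcal Z\subset\mathbb R$ have diameter $1$ and consist of $j^2$ open intervals with disjoint closures and equal masses. Use a continuous piecewise linear map that sends the $i$-th interval to the center of the $i$-th cell. Then $L=0$.

In the last two examples, $W_1\to0$ while $L$ stays fixed. Also $1\le\operatorname{diam}(\mathcal Z)\le\sqrt2$, so $\Gamma$ stays bounded away from zero for any fixed constants. □
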